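\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem*{problemA}{Problem $\mathcal A$}
\newtheorem*{problemB}{Problem $\mathcal B$}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\GG}{\mathcal G}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\w}{\mathrm w}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Global control of a higher order Boussinesq system]{On the small-time global controllability and global stabilization of a higher order Boussinesq system}
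\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fifth order Boussinesq system of Korteweg--de Vries type models long water waves travelling in both directions. We study the full nonlinear system on a bounded interval with clamped ends. The velocity satisfies $u_{xx}=0$ at the left end, and one scalar control is added to a dissipative condition on $u_{xx}$ at the right end. For every length, and all coefficients with the signs of the water wave model, we prove that any state in $L^2$ can be driven exactly to any other in any positive time. As a consequence, a discontinuous sampled-data feedback makes all finite energy solutions global and exponentially decaying. The proof uses a high frequency standing wave whose averaged effect makes the equations for the long waves elliptic.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
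Olver \cite{olver} derived a fifth order version of Boussinesq's equations for long waves of small amplitude on shallow water. For a suitable choice of the physical parameters, Capistrano-Filho, Gallego and Pazoto \cite{CGP} brought it to the form
\begin{equation}\label{sys}
\begin{cases}
\eta_t+u_x-au_{xxx}+bu_{xxxxx}+a_1(\eta u)_x+a_2(\eta u_{xx})_x=0,\\
u_t+\eta_x-a\eta_{xxx}+b\eta_{xxxxx}+a_1uu_x+a_3(\eta\eta_{xx})_x+a_4u_xu_{xx}=0.
\end{cases}
\end{equation}
The elevation $\eta$ and the velocity $u$ are real functions of $x\in(0,L)$ and $t$, and
\begin{equation}\label{signs}
a,\ b,\ a_1,\ a_3,\ a_4>0,\qquad a_2<0.
\end{equation}
We impose the nine homogeneous boundary conditions
\begin{equation}\label{nine}
\eta=\eta_x=u=u_x=0\ \text{ at } x=0 \text{ and } x=L,\qquad u_{xx}(0,t)=0,
\end{equation}
and we act on the system through the tenth one,
\begin{equation}\label{ten}
u_{xx}(L,t)-\alpha\,\eta_{xx}(L,t)=h(t),\qquad \alpha>0 .
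\end{equation}
For $h=0$ this is the feedback law of \cite{CGP} with a single damping term.

Formally, the energy $E=\frac12\int_0^L(\eta^2+u^2)\,dx$ obeys
\begin{multline*}
\frac{dE}{dt}=-b\,\eta_{xx}(L,t)\big(\alpha\eta_{xx}(L,t)+h(t)\big)\\
+\int_0^L\Big(-\frac{a_1}2\eta^2u_x+a_2\eta\eta_xu_{xx}+a_3\eta\eta_{xx}u_x+\frac{a_4}2u_x^3\Big)dx .
\end{multline*}
The integral has no sign, so this identity gives no bound for large solutions. In \cite[Section 5]{CGP} it is asked whether the damped nonlinear system is globally well-posed, whether the data must be restricted, and whether the energy decays with one or two damping terms. Behind these questions lies a more basic one: can a large wave be mastered at all through a condition such as \eqref{ten}? We formulate it in two ways.

\begin{problemA}
Given $T>0$ and two states of finite energy, of any size, is there a control $h$ that drives the first to the second in time $T$?
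\end{problemA}

\begin{problemB}
Is there a feedback law for $h$ under which every state of finite energy generates a global solution with $E(t)\to0$?
\end{problemB}

For large data the uncontrolled solution is only known to exist for a short time. Thus Problem $\mathcal B$ also calls for a control that acts quickly.

\subsection{Some previous results}
In \cite{CGP} the linearization of \eqref{sys}, damped at both ends, is shown to be exponentially stable for every $L$. The nonlinear problem is treated there in a subspace of $H^3$, for small data or short times. Bautista, Capistrano-Filho, Chentouf and Sierra Fonseca \cite{BCCS} obtained results of the same kind for a related fifth order system with a delayed feedback.

More is known for the third order KdV--KdV system. Its local stabilization is due to Pazoto and Rosier \cite{PR}, and its local boundary controllability to Capistrano-Filho, Pazoto and Rosier \cite{CPR}. The recent work \cite{CCGM} proves exponential decay under a delayed feedback, again for small data. For the scalar fifth order KdV equation, Glass and Guerrero \cite{GG} proved local boundary controllability to trajectories.

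The small-time global results that we know of for such equations use a force in the interior. Chapouly \cite{chapouly} proved the global exact controllability of the KdV equation in any time by Coron's return method \cite{coron}, with three boundary controls and a spatially uniform force. Ahamed and Mondal \cite{AM} proved global approximate controllability of the periodic Kawahara equation by a finite-dimensional force, following Agrachev and Sarychev \cite{AS}.

\subsection{Main results and comments}
Write $Y=(\eta,u)$, let $X=[L^2(0,L)]^2$ with norm $\|\cdot\|$, and set
\[
\XX_T=C([0,T];X)\cap L^2(0,T;[H_0^2(0,L)]^2).
\]
Solutions are defined in Section \ref{Sec2}, and are unique in $\XX_T$. Our first result solves Problem $\mathcal A$.

\begin{theorem}\label{main1}
Assume \eqref{signs} and let $L,\alpha,T>0$. For all $Y_0,Y_T\in X$ there exists $h\in L^2(0,T)$ such that the solution of \eqref{sys}, \eqref{nine}, \eqref{ten} with $Y(0)=Y_0$ exists in $\XX_T$ and satisfies $Y(T)=Y_T$.
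\end{theorem}

The second result follows from the first and solves Problem $\mathcal B$.

\begin{theorem}\label{main2}
Assume \eqref{signs} and let $L,\alpha,T>0$. There are $\mu_0>0$ and a map $\mathcal K:X\to L^2(0,T)$, which vanishes near $0$ and takes finitely many values on each bounded set, with the following property. Under the sampled-data feedback
\[
h(t)=\mathcal K\big(Y(nT)\big)(t-nT),\qquad nT<t<(n+1)T,\quad n=0,1,\dots,
\]
system \eqref{sys}, \eqref{nine}, \eqref{ten} has a unique global solution for every $Y_0\in X$, and
\[
\|Y(t)\|\le C(\varrho)\,e^{-\mu_0t}\|Y_0\|\qquad\text{for all } t\ge0,\ \varrho>0,\ \|Y_0\|\le\varrho .
\]
\end{theorem}

We do not claim that the linear law $h=0$ alone stabilizes large data.

The difficulty in Theorem \ref{main1} is that the Dirichlet data are pinned at zero. One cannot impose a large current that flushes the interval, as is usual in the return method. Instead, we let the control excite a standing wave of amplitude of order $K^2$ and wavenumber $\xi$. A long wave modulates the standing wave slightly, and this modulation acts back on the long wave through the nonlinear terms. As $\xi\to\infty$, the left-hand sides of \eqref{sys} acquire the additional terms $mK^4u_x$ and $-K^4\eta_x$, where $m>0$. For large $K$, on the time scale $s=K^4t$, what remains is
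\begin{equation}\label{CR}
\eta_s+mu_x=0,\qquad u_s-\eta_x=0 .
\end{equation}
These are the Cauchy--Riemann equations. By an approximation property of Runge type, their solutions can be close to two arbitrary states at two different times.

The Cauchy problem for \eqref{CR} is ill-posed, so we do not justify this picture by an energy estimate. We construct exact \emph{time-periodic} solutions of \eqref{sys} and \eqref{nine}, by solving boundary value problems in $x$. The fast oscillations are then removed by the damping, and Brouwer's theorem turns approximate controllability into exact controllability. No unique continuation property is needed.

Several ingredients have known origins. Changing a dynamics by fast oscillations is the principle of vibrational control \cite{meerkov}, and the mean flux of a short wave is the radiation stress of \cite{LS}. Runge's theorem was used for the control of fluids in \cite{GH}. The use of a topological argument to reach a target exactly in finitely many directions comes from \cite{AS,shirikyan}. Lemma \ref{codim} relies on Russell's time reversal argument \cite{russell}. The passage from controllability to a sampled feedback is in the spirit of \cite{CLSS}.

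The paper is organized as follows. Section \ref{Sec2} contains the well-posedness theory. Periodic solutions are constructed in Section \ref{Sec3} for the averaged system, and in Section \ref{Sec4} for the nonlinear system. Both theorems are proved in Section \ref{Sec5}, and Section \ref{Sec6} lists some open problems.

\section{Well-posedness: Controlled system}\label{Sec2}

We use $bt$ as the new time, rename $a/b,a_j/b$ as $a,a_j$, and put $a_0=1/b$. The signs \eqref{signs} are unchanged, and \eqref{sys} becomes
\begin{equation}\label{eq}
\PP Y+\partial_xQ(Y)=0,\qquad \PP=\partial_t+Jp(\partial_x),\qquad p(\mu)=\mu^5-a\mu^3+a_0\mu,
\end{equation}
where
\[
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
Q(Y)=\begin{pmatrix}a_1\eta u+a_2\eta u_{xx}\\ \frac{a_1}2u^2+a_3\eta\eta_{xx}+\frac{a_4}2u_x^2\end{pmatrix}.
\]
We also denote by $Q(\cdot,\cdot)$ the associated symmetric, complex bilinear map. By interpolation,
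\begin{equation}\label{QL1}
\|Q(Y,Z)\|_{L^1}\le C\big(\|Y\|\|Z\|_{H^2}+\|Z\|\|Y\|_{H^2}\big),
\end{equation}
so $\partial_xQ(Y)\in L^2(0,T;H^{-2})$ when $Y\in\XX_T$.

Suppose that $Y\in\XX_T$ and $\PP Y\in L^2(0,T;H^{-2})$. Then $\int\chi(t)Y\,dt\in H^3$ for all $\chi\in C_c^\infty(0,T)$, so $Y_{xx}(0,\cdot)$ and $Y_{xx}(L,\cdot)$ are well-defined distributions. A \emph{solution} is an element of $\XX_T$ that satisfies the equation in the sense of distributions, and the boundary conditions with these traces.

\subsection{The linear system}
For $f\in L^2(0,T;H^{-2})$, let $\|f\|_*$ be the supremum of $\int_0^T|\langle f,\psi\rangle|\,dt$ over $\|\psi\|_{\XX_T}\le1$.

\begin{proposition}\label{linear}
Let $Y_0\in X$, $h\in L^2(0,T)$ and $f\in L^2(0,T;H^{-2})$. The equation $\PP Y=f$ with \eqref{nine}, \eqref{ten} and $Y(0)=Y_0$ has a unique solution. With $C$ independent of $T$,
\[
\|Y\|_{\XX_T}+\|Y_{xx}(0,\cdot)\|_{L^2}+\|Y_{xx}(L,\cdot)\|_{L^2}\le C\big(\|Y_0\|+\|h\|_{L^2}+\|f\|_*\big).
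\]
\end{proposition}

\begin{proof}
We use the multipliers $Y$ and $qJY$, with $q(x)$ affine, as in \cite{CGP}. For regular solutions they give
\begin{align}
\frac12\frac d{dt}\|Y\|^2&=-\alpha\,\eta_{xx}(L)^2-h\,\eta_{xx}(L)+\langle f,Y\rangle,\label{id1}\\
\frac d{dt}\int_0^Lq\eta u&=\frac{q'}2\int_0^L\big(5|Y_{xx}|^2+3a|Y_x|^2+a_0|Y|^2\big)-\frac12\Big[q|Y_{xx}|^2\Big]_0^L+\langle f,qJY\rangle.\label{id2}
\end{align}
The estimate follows from \eqref{id1} and from \eqref{id2} with $q=x$ and $q=1$.

Let $\mathcal A=-Jp(\partial_x)$ on the $H^5$ functions that satisfy the boundary conditions with $h=0$. It is dissipative by \eqref{id1}. Hence $1-\mathcal A$ is injective. It is also onto, since it is a differential system of total order ten with ten boundary conditions. So $\mathcal A$ generates a contraction semigroup (see also \cite[Proposition 2.1]{CGP}). After lifting $h$, this gives regular solutions for smooth compactly supported data. Existence follows by density, and so do the integrated forms of \eqref{id1} and \eqref{id2}. For uniqueness, apply \eqref{id1} to the difference of two solutions mollified in time.
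\end{proof}

\subsection{The nonlinear system}
Let $S_tY_0$ be the value at time $t$, when it exists, of the solution of \eqref{eq}, \eqref{nine}, \eqref{ten} with datum $Y_0$ and $h=0$.

\begin{proposition}\label{wp}
\emph{(i)} For each $\varrho>0$ there is $T_\varrho>0$ such that, if $\|Y_0\|+\|h\|_{L^2}\le\varrho$, the nonlinear problem has a solution with $\|Y\|_{\XX_{T_\varrho}}\le C\varrho$. It is a $C^1$ function of $(Y_0,h)$. On any interval, solutions are unique, exist for an open set of data, and depend continuously on the data.

\emph{(ii)} If $Y_0^n\rightharpoonup Y_0$ weakly in $X$, $t>0$ and $S_tY_0$ exists, then $S_tY_0^n$ exists for large $n$ and converges strongly to $S_tY_0$.
\end{proposition}

\begin{proof}
By the Gagliardo--Nirenberg inequalities, $\XX_T$ embeds in $L^8_tL^\infty_x\cap L^4_tH^1_x\cap L_t^{8/3}W_x^{1,\infty}$, uniformly in $T$. Put $\nn{Y}=\|Y\|_{L^4_tL^\infty_x}+\|Y\|_{L^{8/3}_tH^1_x}$. The entries of $Q(Y,Z)$ are combinations of terms $(yz_x)_x$, $(zy_x)_x$, $y_xz_x$ and $yz$, where $y,z$ are components of $Y,Z$. Moving the outer derivatives to the test function and using H\"older's inequality, we get
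\begin{equation}\label{bil}
\|\partial_xQ(Y,Z)\|_*\le C\nn{Y}\,\|Z\|_{\XX_T},\qquad \nn{Y}\le CT^{1/8}\|Y\|_{\XX_T}.
\end{equation}
Part (i) follows from Proposition \ref{linear} and the contraction principle, applied on successive short intervals.

For (ii) we use the following fact.
\begin{equation}\label{compact}
\begin{gathered}
\text{A bounded sequence in $\XX_T$ with time derivatives bounded}\\
\text{in $L^2(0,T;H^{-3})$ is relatively compact for $\nn{\cdot}$.}
\end{gathered}
\end{equation}
Indeed, the Aubin--Lions lemma gives compactness in $L^2_tL^2_x$, hence in $L^r_tL^2_x$ for all $r<\infty$, and one interpolates with $L^2_tH^2_x$.

The solutions $Y^n$ with data $Y_0^n$ are bounded in $\XX_{t'}$ for some $t'\in(0,t)$. By \eqref{compact}, any subsequence has a further subsequence that converges for $\nn\cdot$ to some $Y$. By \eqref{bil}, $Y^n-e^{\cdot\mathcal A}Y_0^n$ converges in $\XX_{t'}$, while $e^{\cdot\mathcal A}Y_0^n$ converges weakly to $e^{\cdot\mathcal A}Y_0$. So $Y\in\XX_{t'}$ and, by \eqref{bil} again, $Y$ is the solution with datum $Y_0$. After another extraction, $Y^n(s)\to Y(s)$ strongly for some $s\in(0,t')$. We conclude by (i).
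\end{proof}

We call \emph{trajectory} a solution of the nonlinear problem for some $h\in L^2$. We write $Y_0\leadsto Y_1$ if a trajectory joins $Y_0$ to $Y_1$. By the existence and uniqueness in Proposition \ref{linear}, trajectories can be concatenated.

They can also be reversed. Put $\check Y=(\eta,-u)$. If $Y$ is a trajectory with control $h$, then $\check Y(T-t)$ solves \eqref{eq} and \eqref{nine}. Its control is $-h-2\alpha\eta_{xx}(L,\cdot)$ evaluated at $T-t$, which is in $L^2$. Thus
\begin{equation}\label{reverse}
Y_0\leadsto Y_1\ \text{ in time }T\quad\Longleftrightarrow\quad\check Y_1\leadsto\check Y_0\ \text{ in time }T.
\end{equation}

The next lemma shows that, near a free solution, only finitely many directions can fail to be reachable.

\begin{lemma}\label{codim}
Let $Y_0\in X$, $0<\delta\le T_{\|Y_0\|+1}$ and $V=S_\delta Y_0$. There are $r>0$, a finite-dimensional subspace $F\subset X$ and a continuous map $\pi:\{V'\in X:\|V'-V\|<r\}\to F$ such that:
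\begin{enumerate}
\item[(i)] $\pi(V+v)=v$ for $v\in F$ with $\|v\|<r$;
\item[(ii)] if $\pi(V')=0$, then $Y_0\leadsto V'$ in time $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $U\in X$, reverse the linear solution $e^{t\mathcal A}\check U$ on $[0,\delta]$. This gives a solution of $\PP Y=0$ with final value $U$. Its initial value $\mathcal IU\in X$ and its control $\mathcal HU\in L^2(0,\delta)$ are bounded linear functions of $U$. Hence the linear solution with zero datum and control $\mathcal HU$ ends at $U-e^{\delta\mathcal A}\mathcal IU$. The operator $e^{\delta\mathcal A}$ is compact, by the proof of Proposition \ref{wp}(ii) with $Q=0$.

For small $U$, let $\Phi(U)$ be the final value of the nonlinear solution with datum $Y_0$ and control $\mathcal HU$. Then $\Phi$ is $C^1$, $\Phi(0)=V$ and $D\Phi(0)U=Z(\delta)$. Here $Z$ has zero datum and control $\mathcal HU$, and solves $\PP Z=-2\partial_xQ(Z,S_tY_0)$. By \eqref{compact} and \eqref{bil}, the contribution of this source to $Z(\delta)$ is a compact function of $U$. So $D\Phi(0)$ is a compact perturbation of the identity.

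Let $F$ be a complement of its range, and $F'$ a closed complement of its kernel. The map $(U,v)\mapsto\Phi(U)+v$ is a local diffeomorphism from $F'\times F$ to $X$ near the origin. Take for $\pi$ the second component of its inverse.
\end{proof}

\section{Periodic solutions: Averaged system}\label{Sec3}

By \eqref{signs}, the numbers
\begin{equation}\label{m}
m_1=-\frac{a_2a_4}5,\qquad m_2=\frac{(a_3-a_2)(2a_3+a_4)}4,\qquad m=\frac{m_1}{m_2}
\end{equation}
are positive. From now on $K$ is a large element of $\frac{2\pi}L\N$. The averaged operator is
\[
\LL=\partial_t+\partial_x\big(J\partial_x^4+K^4M\big),\qquad M=\begin{pmatrix}0&m\\-1&0\end{pmatrix}.
\]
We put $\Omega=\sqrt m\,K^4$ and $k_\lambda=\max(K,|\lambda|^{1/5})$, and write $|\cdot|_\infty$ for the maximum norm in $x$. Finally, let
\[
E_n(x)=\Big(\cosh nx,\ -\frac i{\sqrt m}\sinh nx\Big),\qquad n=0,1,\dots,
\]
so that $E_n(x)e^{in\sqrt ms}$ solves \eqref{CR}.

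We invert $\LL$ on each time frequency. The boundary data are the nine values in \eqref{nine}, together with $\eta_{xx}(0)$.

\begin{lemma}\label{ode}
There are $K_0,C_0$ such that the following holds for $K\ge K_0$.

\emph{(i)} Let $\lambda\in\Omega\mathbb Z$, $k=k_\lambda$, $f_0,\dots,f_3\in C([0,L];\C^2)$ and $g\in\C^{10}$. The problem
\begin{gather*}
i\lambda U+(JU''''+K^4MU)'=\sum_{j=0}^3\partial_x^jf_j,\\
\big(U(0),k^{-1}U'(0),k^{-2}U''(0),U(L),k^{-1}U'(L)\big)=g
\end{gather*}
has a unique solution $U\in C^2([0,L];\C^2)$, and
\[
\sum_{r=0}^2k^{-r}|U^{(r)}|_\infty\le C_0\Big(|g|+\sum_{j=0}^3k^{j-4}|f_j|_\infty\Big).
\]

\emph{(ii)} Let $U_n^K$ be the solution for $\lambda=n\Omega$, $f_j=0$, $U''(0)=K^2(\cosh nL,0)$ and all other boundary data zero. For fixed $n\ge0$, $U_n^K\rightharpoonup E_n$ weakly in $L^2$ as $K\to\infty$.
\end{lemma}

\begin{proof}
By conjugation we may assume that $\lambda=n\Omega\ge0$. Put $y=kx$, $\ell=kL$, $\hat\lambda=\lambda/k^5$ and $\epsilon=K^4/k^4$. Then $(\hat\lambda,\epsilon)$ lies in the compact set $\Gamma=([0,1]\times\{1\})\cup(\{1\}\times[0,1])$. In this proof, primes denote derivatives in $y$. For $U=(\eta,u)$ the homogeneous equation is
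\begin{equation}\label{hom}
i\hat\lambda\eta+u^{(5)}+\epsilon mu'=0,\qquad i\hat\lambda u+\eta^{(5)}-\epsilon\eta'=0 .
\end{equation}
We write it as $\mathbf U'=\mathbb A\mathbf U$, with $\mathbf U=(U,U',\dots,U'''')$.

\medskip\noindent\textbf{Step 1: \emph{Splitting of the solutions.}}
The characteristic equation is
\[
\mu^2(\mu^4+\epsilon m)(\epsilon-\mu^4)=\hat\lambda^2 .
\]
For $\hat\lambda>0$ it has exactly two imaginary roots $\pm i\zeta$. They are simple, and $\zeta^4>\epsilon$. By evenness, four roots lie in each open half-plane. This gives a splitting $\C^{10}=E^s\oplus E^c\oplus E^u$ into stable, central and unstable spaces, of dimensions $4,2,4$, which is continuous in the parameters.

As $\hat\lambda\to0$, with $\epsilon=1$, eight roots tend to the simple roots of $(\mu^4+m)(\mu^4-1)$. The other two are real and equal to $\pm\hat\lambda m^{-1/2}(1+o(1))$, and the corresponding values of $U$ can be normalized to tend to $(1,\mp i/\sqrt m)$. So near $\hat\lambda=0$ there is a continuous basis of eigenvectors, and the splitting extends continuously to $\Gamma$. At $\hat\lambda=0$ the three spaces are spanned by the solutions
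\begin{align*}
E^s&:\ (1,i/\sqrt m),\ (e^{-y},0),\ (0,e^{-\mu_1y}),\ (0,e^{-\mu_2y});\\
E^c&:\ (e^{iy},0),\ (e^{-iy},0);\\
E^u&:\ (1,-i/\sqrt m),\ (e^{y},0),\ (0,e^{\mu_1y}),\ (0,e^{\mu_2y}),
\end{align*}
where $\mu_1,\mu_2$ are the roots of $\mu^4=-m$ with positive real part. By compactness there are $C,c>0$ such that, on $\Gamma$ and for $y\ge0$,
\begin{equation}\label{dich}
\big|e^{y\mathbb A}|_{E^c}\big|\le C,\qquad \big|e^{y\mathbb A}|_{E^s}\big|+\big|e^{-y\mathbb A}|_{E^u}\big|\le Ce^{-c\hat\lambda y}.
\end{equation}

\begin{claim}\label{lop}
A solution in $E^s\oplus E^c$ with $U(0)=U'(0)=U''(0)=0$ is zero. A solution in $E^u$ with $U(0)=U'(0)=0$ is zero.
\end{claim}

For $\hat\lambda=0$ this follows from the above bases by Vandermonde determinants. In the first case one looks at $u$ and then at $\eta$; in the second, at $\eta$ and then at $u$.

Let $\hat\lambda>0$. By \eqref{hom}, the quantity
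\[
\mathcal F=2\re\big(\overline U\cdot U''''-\overline{U'}\cdot U'''\big)+|U''|^2+\epsilon\big(m|u|^2-|\eta|^2\big)
\]
is independent of $y$. Let $U$ be in $E^s\oplus E^c$, with central part $\sum_\pm(\eta_\pm,u_\pm)e^{\pm i\zeta y}$. Averaging over large $y$ gives
\[
\mathcal F=\sum_\pm\big((5\zeta^4-\epsilon)|\eta_\pm|^2+(5\zeta^4+\epsilon m)|u_\pm|^2\big).
\]
In the first case of the claim $\mathcal F=0$, so $U$ is in $E^s$. On $E^s$ and on $E^u$ we have $\mathcal F=0$, so there $U(0)=U'(0)=0$ implies $U''(0)=0$. These two spaces are invariant under differentiation. Applying the implication to $U'$ and $U''$ gives $\mathbf U(0)=0$, which proves the claim.

\medskip\noindent\textbf{Step 2: \emph{A particular solution.}}
With $\hat f_j=k^{j-5}f_j$ and $\mathbb B=(0,0,0,0,J)^\top$, the equation is $\mathbf U'=\mathbb A\mathbf U+\mathbb B\sum_j\partial_y^j\hat f_j$. The substitution
\[
\mathbf U=\mathbf V+\sum_{0\le i<j\le3}\mathbb A^i\mathbb B\,\partial_y^{j-1-i}\hat f_j
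\]
turns it into $\mathbf V'=\mathbb A\mathbf V+\sum_j\mathbb A^j\mathbb B\hat f_j$. The first three blocks of $\mathbf U-\mathbf V$ are $(0,0,J\hat f_3)$. Integrate the $E^s\oplus E^c$ component from $y=0$, and the $E^u$ component from $y=\ell$. By \eqref{dich} this gives a solution with
\[
|U|+|U'|+|U''|\le C\ell\sum_j|\hat f_j|_\infty=CL\sum_jk^{j-4}|f_j|_\infty .
\]

\medskip\noindent\textbf{Step 3: \emph{Boundary conditions.}}
The homogeneous solutions are $e^{y\mathbb A}\mathbf U_1+e^{(y-\ell)\mathbb A}\mathbf U_2$, with $\mathbf U_1\in E^s\oplus E^c$ and $\mathbf U_2\in E^u$. They are bounded by $C(|\mathbf U_1|+|\mathbf U_2|)$. It remains to show that the map from $(\mathbf U_1,\mathbf U_2)$ to the boundary data has a uniformly bounded inverse.

The contribution of $\mathbf U_2$ at $y=0$ is $O(e^{-c\hat\lambda\ell})$. Without it the map is bounded and block triangular. Its diagonal blocks are uniformly invertible, by Claim \ref{lop} and compactness. Since $\hat\lambda\ell\ge L\min(n\sqrt m,K)$, this settles all $n\ge n_0$, for some $n_0$ and all large $K$.

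Now fix any $n\ge0$ and let $K\to\infty$. Then $k=K$, $\hat\lambda=n\sqrt m/K$ and $\zeta=1+O(K^{-2})$. Using the eigenvector basis, a homogeneous solution with bounded coefficients has the form
\begin{align*}
\eta&=c_1\cosh nx+c_2\sinh nx+c_3e^{-y}+c_4e^{y-\ell}+c_5\cos y+c_6\sin y,\\
u&=-\frac i{\sqrt m}(c_1\sinh nx+c_2\cosh nx)+\sum_{j=1,2}\big(d_je^{-\mu_jy}+d_j'e^{\mu_j(y-\ell)}\big),
\end{align*}
up to $o(1)$ in $C^2([0,\ell])$. Since $\ell\in2\pi\N$, the matrix that sends the ten coefficients to the boundary data converges. In the limit the $y$-derivatives of the functions of $x$ disappear.

Suppose that, in the limit, all the data except $\eta''(0)$ vanish. The three conditions on $u$ at $0$ give $c_2=d_1=d_2=0$. The conditions on $\eta$ give
\[
c_1+c_3+c_5=0,\qquad c_3=c_6=-c_4,\qquad c_1\cosh nL+c_4+c_5=0 .
\]
Hence $\eta''(0)=c_3-c_5=c_1\cosh nL$. If this is also zero, all the $c_j$ vanish, and then $d_1'=d_2'=0$. So the limit matrix is invertible. This settles the finitely many $n<n_0$, and (i) is proved.

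For $U_n^K$ the limit coefficients satisfy $c_1=1$ and $c_2=0$. The boundary layers and the functions $\cos Kx$, $\sin Kx$ tend weakly to zero, which gives (ii).
\end{proof}

For a finite complex sequence $c=(c_n)_{n\ge0}$, set
\[
Z_c=\re\sum_nc_nU_n^K(x)e^{in\Omega t},\qquad P_0(c)=\re\sum_nc_nE_n,\qquad P_1(c)=\re\sum_n(-1)^nc_nE_n .
\]
Then $\LL Z_c=0$, $Z_c$ satisfies \eqref{nine}, and
\begin{equation}\label{weakK}
Z_c(0)\rightharpoonup P_0(c),\qquad Z_c(\pi/\Omega)\rightharpoonup P_1(c)\qquad\text{as }K\to\infty .
\end{equation}

\begin{lemma}\label{runge}
The pairs $(P_0(c),P_1(c))$ are dense in $X\times X$.
\end{lemma}

\begin{proof}
Consider $P_0\pm P_1$, and separate the real and imaginary parts of $c_n$. It suffices to show that each of the families $\cosh nx$ and $\sinh nx$, with $n$ of a fixed parity, spans a dense subspace of $L^2(0,L)$. By the Chebyshev identities, each of the four spans consists of the polynomials in $\cosh^2x$ multiplied by one of $1$, $\cosh x$, $\sinh x$, $\sinh x\cosh x$. These factors are positive on $(0,L]$, so the Weierstrass theorem applies.
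\end{proof}

\section{Periodic solutions: Nonlinear system}\label{Sec4}

The following proposition is the main step of the paper.

\begin{proposition}\label{periodic}
Let $\mathcal C$ be a compact set of sequences $(c_0,\dots,c_{n_*})$. There is $C_1>0$ with the following property. For every large $K$, and every $\omega\in\Omega\N$ large enough in terms of $K$, there are a function $W$ and $2\pi/\Omega$-periodic trajectories $Y_c$, $c\in\mathcal C$, such that
\[
\sup_{x,t}|Y_c-Z_c-W|\le C_1/K .
\]
The map $c\mapsto Y_c$ is continuous for the supremum norm. The function $W$ does not depend on $c$ and, for fixed $K$ and $t$, $W(t)\rightharpoonup0$ in $X$ as $\omega\to\infty$.
\end{proposition}

\begin{proof}
Define $\xi>0$ by $p(i\xi)=i\omega$, that is, $\omega=\xi^5+a\xi^3+a_0\xi$. Unless stated otherwise, constants may depend on $K$ and $\mathcal C$, but not on $\xi$.

\medskip\noindent\textbf{Step 1: \emph{Norms.}}
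For $f=\sum_{\lambda\in\Omega\mathbb Z}f_\lambda(x)e^{i\lambda t}$, put
\begin{gather*}
|f|_\w=\sum_\lambda|f_\lambda|_\infty,\qquad \|f\|_\hi=\sum_{r=0}^2\xi^{-r}|\partial_x^rf|_\w,\\
\|f\|_\lo=K^{-3}\sum_\lambda\sum_{r=0}^2k_\lambda^{3-r}|f_\lambda^{(r)}|_\infty .
\end{gather*}
We write $f=O(\xi^s)$ for $|f|_\w\le C\xi^s$. All three norms are submultiplicative up to a constant; for the last one use $k_{\lambda+\lambda'}\le2k_\lambda k_{\lambda'}/K$. Moreover,
\begin{equation}\label{prod}
|\partial_x^rf|_\w\le K^r\|f\|_\lo\quad(r\le2),\qquad |Q(f,g)|_\w\le C\xi^2\|f\|_\hi\|g\|_\hi .
\end{equation}

Let $\Pi_0,\Pi_1,\Pi_2$ be the projections on the frequencies
\[
|\lambda|\le\omega/10,\qquad \omega/10<|\lambda|\le3\omega/2,\qquad |\lambda|>3\omega/2 .
\]
Let $\GG$ be the inverse of $\LL$ with ten zero boundary data, given on each frequency by Lemma \ref{ode}. By uniqueness it preserves real functions. Since $k_\lambda\ge\xi/2$ outside the range of $\Pi_0$, the lemma gives
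\begin{align}
\|\GG\partial_xF\|_\lo&\le C_0K^{-3}|F|_\w,\label{Glo}\\
\|\Pi_j\GG(f+\partial_xF)\|_\hi&\le C\big(\xi^{-4}|f|_\w+\xi^{-3}|F|_\w\big),\qquad j=1,2.\label{Ghi}
\end{align}

A \emph{fast exponential} is a multiple $\mathsf e(x)$ of $e^{\mu x}$ with $|\mathsf e|_\infty\le C$ and $\xi/2\le|\mu|\le3\xi$. We call $F$ \emph{negligible} if it is the sum of a constant, a term $O(\xi^{-1})$, and a bounded number of terms $\xi\,\mathsf ef$ with $\mathsf e$ fast and $\|f\|_\lo\le C$. The identity
\[
\mu^2\mathsf ef=\partial_x^2(\mathsf ef)-2\partial_x(\mathsf ef_x)+\mathsf ef_{xx}
\]
and Lemma \ref{ode} show that
\begin{equation}\label{negl}
\|\GG\partial_xF\|_\lo\le C\xi^{-1}\qquad\text{if $F$ is negligible.}
\end{equation}

\medskip\noindent\textbf{Step 2: \emph{The standing wave.}}
The roots of $p(\mu)=i\omega$ are $i\xi$ and $\xi(ie^{2\pi ij/5}+o(1))$, $1\le j\le4$. Two of them have real part below $-\xi/2$, and two have real part above $\xi/2$. Hence $p(\partial_x)V=i\omega V$ has a solution
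\[
V=\gamma e^{i\xi x}+V_0+V_L,\qquad|\gamma|=1,\qquad V=V'=0\ \text{ at }0\text{ and }L.
\]
Here $V_0$ is a combination of the two decaying functions $e^{\mu x}$, and $V_L$ of the two growing functions $e^{\mu(x-L)}$. Their coefficients are bounded, since they solve two Vandermonde systems with exponentially small coupling. Multiplying $V$ by a number of modulus one, we make $V''(0)$ real.

Let $e_\pm=(1,\pm1)$, so that $Je_\pm=\pm e_\pm$, and let $\Lambda=K^2/\sqrt{m_2}$. Define
\[
W=\Lambda\re\sum_\pm e^{\mp i\omega t}Ve_\pm=2\Lambda\big(\re V\cos\omega t,\ \im V\sin\omega t\big).
\]
Then $\PP W=0$, $W$ satisfies \eqref{nine}, and $W(t)\rightharpoonup0$ as $\omega\to\infty$.

A product of two of the exponentials in $V$ and $\overline V$ is of one of three kinds:
\begin{equation}\label{kinds}
\begin{gathered}
\text{the constant $e^{i\xi x}e^{-i\xi x}$;}\qquad\text{a fast exponential;}\\
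\text{an exponentially small product of layers at opposite ends.}
\end{gathered}
\end{equation}

The function $Q(W)$ has frequencies $0$ and $\pm2\omega$. The first component of its time average vanishes, because it is a multiple of the average of $\cos\omega t\sin\omega t$. By \eqref{kinds}, the second component is a constant plus $\xi^2\sum_j\mathsf e_j+O(\xi^{-1})$. Here the $\mathsf e_j$ are fast, with exponents $\nu_j$, and come in conjugate pairs. Put
\[
Z^b=(\eta^b,0),\qquad \eta^b=-\xi^2\sum_j\nu_j^{-4}\mathsf e_j+q,
\]
where $q$ is the cubic polynomial for which $\eta^b=\eta^b_x=0$ at both ends. Its coefficients are $O(\xi^{-1})$. Then $Z^b$ satisfies \eqref{nine}, and
\begin{equation}\label{Zb}
\begin{gathered}
J\partial_x^4Z^b+\Pi_0Q(W)\text{ is negligible},\qquad \eta^b,\ \eta^b_x=O(\xi^{-1}),\\
\eta^b_{xx}=\text{a sum of fast exponentials}+O(\xi^{-1}).
\end{gathered}
\end{equation}

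The second harmonic is not resonant. Indeed, $\partial_x\Pi_2Q(W)$ is a finite sum of terms of size $O(\xi^3)$, each proportional to some $e^{\mu x\pm2i\omega t}$. Here $\mu/\xi$ tends to a sum of two tenth roots of $-1$. So $|\mu|/\xi$ tends to one of the numbers $2\cos(j\pi/10)$, $0\le j\le5$, and none of these equals $2^{1/5}$. Hence the matrix $\pm2i\omega+\mu^5J+K^4\mu M$ has an inverse of size $O(\xi^{-5})$. This gives exponential particular solutions of size $O(\xi^{-2})$. Correcting their boundary data by Lemma \ref{ode}, we obtain
\begin{equation}\label{second}
\|\GG\partial_x\Pi_2Q(W)\|_\hi\le C\xi^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 3: \emph{Modulation by a long wave.}}
Let $Z=\Pi_0Z$ be real, with $\|Z\|_\lo\le C$ and $Z=Z_x=0$ at both ends. Extend it by zero and convolve it in $x$ with $\xi\chi(\xi x)$, where $\chi\in C_c^\infty(\R)$ is real and even, with integral one. The result $\tilde Z=(\tilde\eta,\tilde u)$ satisfies
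\begin{equation}\label{moll}
\begin{gathered}
\|\tilde Z\|_\lo\le C,\qquad \partial_x^r(Z-\tilde Z)=O(\xi^{r-2})\quad(r=0,1),\\
\partial_x^r\tilde Z=O(\xi^{r-2})\quad(r\ge2).
\end{gathered}
\end{equation}
With $\sigma=(a_2+a_3)/2$ and $d=(a_3-a_2)/2$, define the real functions
\begin{gather*}
\theta=\frac\sigma5\int_0^x\tilde\eta,\qquad \beta=\frac d2\tilde\eta,\qquad \rho_\pm=-\frac\sigma5\tilde\eta\pm\frac{a_4}{10}\tilde u,\\
\kappa_\pm=\frac{3d}4\tilde\eta_x+\frac d2\theta\tilde\eta\mp\frac{a_4}4\tilde u_x,
\end{gather*}
and the envelopes
\[
\psi=1+\frac{i\theta}\xi-\frac{\theta^2}{2\xi^2},\qquad
\phi_\pm=\Big(\psi+\frac{\rho_\pm}{\xi^2}\Big)e_\pm+\Big(\frac\beta{\xi^2}+\frac{i\kappa_\pm}{\xi^3}\Big)e_\mp .
\]
The modulated wave is
\[
H=H[Z]=\Lambda\re\sum_\pm e^{\mp i\omega t}\Big(\gamma e^{i\xi x}\phi_\pm+V_0\,e_\pm+\psi(L,t)V_L\,e_\pm\Big).
\]
It is a polynomial of degree at most two in $Z$, and its frequencies lie within $\omega/5$ of $\pm\omega$. Also
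\begin{equation}\label{Hexp}
H=W+\xi^{-1}H_1+\xi^{-2}H_2,\qquad \|W\|_\hi+\|H_1\|_\hi+\|H_2\|_\hi\le C,
\end{equation}
with $H_1$ linear in $Z$.

\begin{claim}\label{resid}
The function $\mathcal E=\PP H+2\partial_xQ(Z,H)$ satisfies $\mathcal E=\Pi_1\mathcal E=O(\xi)+\partial_xO(1)$. Each of the nine boundary values of $H$ in \eqref{nine} is $O(\xi^{r-3})$, where $r$ is the order of the derivative.
\end{claim}

The frequencies of $\mathcal E$ lie within $3\omega/10$ of $\pm\omega$, so $\mathcal E=\Pi_1\mathcal E$. The envelopes only contain frequencies with $|\lambda|\le k_\lambda^5$ and $k_\lambda\le\xi$. Together with \eqref{moll}, this gives
\begin{equation}\label{env}
\begin{gathered}
\partial_t\phi_\pm,\ \partial_t\psi=O(\xi),\qquad \partial_x^r\phi_\pm=O(\xi^{-1})\quad(1\le r\le3),\\
\partial_x^r\phi_\pm=O(\xi^{r-4})\quad(r=4,5).
\end{gathered}
\end{equation}

Consider first the layers $V_0$ and $V_L$. Their contribution to $\PP H$ comes only from $\psi_t$, and is $O(\xi)$. At distance $s$ from an end we have $|Z_\lambda|\le s^2|Z_\lambda''|_\infty$ and $|Z_\lambda'|\le s|Z''_\lambda|_\infty$, while the layer at that end is bounded by $Ce^{-\xi s/2}$. So their contribution to $Q(Z,H)$ is $O(1)$.

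For the remaining part $H^o$ of $H$, \eqref{moll} gives
\[
2Q(Z,H^o)=\tilde\eta B_1H^o_{xx}+\tilde u_xB_2H^o_x+O(1),\qquad
B_1=\begin{pmatrix}0&a_2\\a_3&0\end{pmatrix},\quad B_2=\begin{pmatrix}0&0\\0&a_4\end{pmatrix}.
\]
Apply $\PP+\partial_x(\tilde\eta B_1\partial_x^2+\tilde u_xB_2\partial_x)$ to $e^{i\xi x\mp i\omega t}\phi$, with $\phi=\phi_\pm$, and remove the exponential. By \eqref{env} the result is
\begin{equation}\label{wkb}
i\omega(J\mp1)\phi+5\xi^4J\phi_x-10i\xi^3J\phi_{xx}-i\xi^3\tilde\eta B_1\phi-\xi^2(\tilde\eta_xB_1+\tilde u_xB_2)\phi+O(\xi).
\end{equation}
We have $\omega=\xi^5+O(\xi^3)$, $(J\mp1)e_\pm=0$, $(J\mp1)e_\mp=\mp2e_\mp$, and
\[
B_1e_\pm=\pm(\sigma e_\pm-de_\mp),\qquad B_2e_\pm=\tfrac{a_4}2(e_\pm-e_\mp).
\]
So, up to $O(\xi)$, the expression \eqref{wkb} is the sum of the four terms
\begin{align*}
&\pm i\xi^3\,(5\theta_x-\sigma\tilde\eta)\,e_\pm,\qquad\qquad \mp i\xi^3\,(2\beta-d\tilde\eta)\,e_\mp,\\
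&\xi^2\Big[\pm\big(5\partial_x\rho_\pm-5\theta\theta_x+10\theta_{xx}+\sigma\theta\tilde\eta-\sigma\tilde\eta_x\big)-\tfrac{a_4}2\tilde u_x\Big]e_\pm,\\
&\xi^2\Big[\pm\big(2\kappa_\pm-5\beta_x-d\theta\tilde\eta+d\tilde\eta_x\big)+\tfrac{a_4}2\tilde u_x\Big]e_\mp .
\end{align*}
They vanish by the definitions of $\theta$, $\beta$, $\rho_\pm$ and $\kappa_\pm$, respectively.

At the ends, $\tilde Z=O(\xi^{-2})$ and $\tilde Z_x=O(\xi^{-1})$. Hence, at $x=0$ and $x=L$,
\[
\phi_\pm-\psi e_\pm=O(\xi^{-3}),\qquad \partial_x\phi_\pm=O(\xi^{-2}),\qquad\partial_x^2\phi_\pm=O(\xi^{-1}).
\]
Moreover $\psi(0,t)=1$, and each layer is exponentially small at the opposite end. The boundary conditions satisfied by $V$ now give the last statement of Claim \ref{resid}.

\medskip\noindent\textbf{Step 4: \emph{The mean flux.}}

\begin{claim}\label{flux}
The function $\Pi_0(Q(H)-Q(W))-K^4MZ$ is negligible. Moreover, $\Pi_1Q(H)=O(1)$ and $\Pi_2(Q(H)-Q(W))=O(\xi)$.
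\end{claim}

By \eqref{Hexp} and \eqref{prod}, $Q(H)=Q(W)+2\xi^{-1}Q(W,H_1)+O(1)$. The middle term is $O(\xi)$, and its frequencies lie within $\omega/10$ of $0$ or $\pm2\omega$. This gives the last two statements.

For the first one, write $H$ as a sum of terms $e^{\pm i\omega t}\mathsf e(x)\varphi(x,t)$. Here $\mathsf e$ is an exponential of $V$ or $\overline V$, and $\varphi$ is its envelope. For $r\le2$,
\[
\xi^{-r}\partial_x^r(\mathsf e\varphi)=\mathsf e\,\big(\varphi_0+\xi^{-1}f+O(\xi^{-3})\big),\qquad\|f\|_\lo\le C,
\]
where the constant $\varphi_0$ is the value for $Z=0$. In $Q(H)$, the products that carry $e^{\pm2i\omega t}$ are annihilated by $\Pi_0$. Among the others, those of the last two kinds in \eqref{kinds} differ from their values at $Z=0$ by a negligible term. The products of the first kind add up to
\begin{equation}\label{self}
\frac{\Lambda^2}2\sum_\pm Q\big(e^{i\xi x}\phi_\pm,\ \overline{e^{i\xi x}\phi_\pm}\big).
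\end{equation}

Write $e^{i\xi x}\phi_\pm=(v_1,v_2)$. We have $|\psi|^2=1+O(\xi^{-4})$, $\partial_x\phi_\pm=i\xi^{-1}\theta_xe_\pm+O(\xi^{-2})$ and $\partial_x^2\phi_\pm=O(\xi^{-1})$. Therefore, up to $O(\xi^{-1})$,
\begin{align*}
\re(\bar v_1\,\partial_x^2v_2)&=\mp\big(\xi^2+2(\rho_\pm+\theta_x)\big),\\
\re(\bar v_1\,\partial_x^2v_1)&=-\big(\xi^2+2(\rho_\pm+\theta_x)+2\beta\big),\\
|\partial_xv_2|^2&=\xi^2+2(\rho_\pm+\theta_x)-2\beta .
\end{align*}
The terms with $a_1$ are constant to the same order. Since $2(\rho_\pm+\theta_x)=\pm a_4\tilde u/5$ and $2\beta=d\tilde\eta$, the sum \eqref{self} equals a constant plus
\[
\frac{\Lambda^2}2\Big(-\frac{2a_2a_4}5\tilde u,\ -d(2a_3+a_4)\tilde\eta\Big)+O(\xi^{-1})=\Lambda^2(m_1\tilde u,-m_2\tilde\eta)+O(\xi^{-1}).
\]
By the choice of $\Lambda$ and \eqref{moll}, this is $K^4MZ+O(\xi^{-1})$. Claim \ref{flux} is proved.

\medskip\noindent\textbf{Step 5: \emph{The exact solution.}}
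Let $\mathcal W$ be the Banach space of real periodic functions $w$ such that $\Pi_0w$ has ten zero boundary data and
\[
\|w\|_{\mathcal W}=\|\Pi_0w\|_\lo+\xi^{5/2}\|\Pi_1w\|_\hi+\xi^{7/4}\|\Pi_2w\|_\hi<\infty .
\]
For $w\in\mathcal W$ put $z=\Pi_0w$ and $R=w-z$. We look for a solution of the form
\[
Y=Z+H[Z]+R,\qquad Z=Z_c+Z^b+z .
\]
Let $\mathcal N(Z)=J(a_0-a\partial_x^2)Z+Q(Z)$. Since $\LL Z_c=0$ and $Z^b$ does not depend on time, \eqref{eq} is equivalent to $\LL w=-\mathcal E-\partial_x(F_1+F_2)$, where
\begin{align*}
F_1&=\mathcal N(Z)+(J\partial_x^4+K^4M)Z^b+Q(H)-K^4MZ,\\
F_2&=J(a_0-a\partial_x^2)R-K^4MR+2Q(Z+H,R)+Q(R).
\end{align*}

Let $R^H$ solve $\LL R^H=0$, with the nine boundary values of $-H$ and tenth value zero. By Claim \ref{resid} and Lemma \ref{ode}, $R^H=\Pi_1R^H$ and $\|R^H\|_\hi\le C\xi^{-3}$. A fixed point of
\[
\Psi(w)=R^H-\GG\big(\mathcal E+\partial_xF_1+\partial_xF_2\big)
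\]
gives a solution of \eqref{eq} and \eqref{nine}.

Let $\|w\|_{\mathcal W}\le2$. For large $K$, all the frequencies of $Z_c$ have $k_\lambda=K$. So $\|Z_c\|_\lo$ is bounded independently of $K$, by Lemma \ref{ode}. Also $\|Z^b\|_\lo\le C$, so Steps 3 and 4 apply to $Z$. By \eqref{Zb}, $\mathcal N(Z)-\mathcal N(Z_c+z)$ is negligible. Together with \eqref{Zb} and Claim \ref{flux}, this gives
\begin{gather*}
\Pi_0F_1=\Pi_0\mathcal N(Z_c+z)+\text{a negligible term},\\
\Pi_1F_1=O(1),\qquad \Pi_2F_1=\Pi_2Q(W)+O(\xi).
\end{gather*}
By \eqref{prod}, $|\mathcal N(Z_c+z)|_\w\le C'K^2$, where $C'$ is \emph{independent of $K$ and $\xi$}.

Again by \eqref{prod}, $F_2=O(\xi^{1/4})$. The projection $\Pi_0$ annihilates the first two terms of $F_2$. It also annihilates $Q(Z+H,\Pi_2R)$, since the frequencies of $Z+H$ do not exceed $6\omega/5$ in modulus. Hence $\Pi_0F_2=O(\xi^{-1/2})$.

Using \eqref{Glo}, \eqref{Ghi}, \eqref{negl}, \eqref{second} and Claim \ref{resid}, we find
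\begin{gather*}
\|\Pi_0\Psi(w)\|_\lo\le C_0C'K^{-1}+C\xi^{-1/2},\\
\|\Pi_1\Psi(w)\|_\hi\le C\xi^{-11/4},\qquad\|\Pi_2\Psi(w)\|_\hi\le C\xi^{-2}.
\end{gather*}
So, once $\xi$ is large in terms of $K$, we have $\|\Psi(w)\|_{\mathcal W}\le\varepsilon_K:=(C_0C'+1)/K$ on the ball of radius $2$.

The map $\Psi$ is a polynomial of degree at most four in $(w,c)$. Apply Markov's inequality to $s\mapsto\Psi(w+sw')$ on $[-1,1]$, for $\|w\|_{\mathcal W},\|w'\|_{\mathcal W}\le1$. It shows that $\Psi$ is $16\varepsilon_K$-Lipschitz on the unit ball. Thus, for large $K$, $\Psi$ has a fixed point with $\|w\|_{\mathcal W}\le\varepsilon_K$, which depends continuously on $c$.

The corresponding solution $Y_c$ is continuous together with its first two $x$-derivatives. It is therefore a trajectory, with the continuous control $h$ read off from \eqref{ten}. Finally, $Y_c-Z_c-W=z+O(\xi^{-1})$, which gives the stated bound.
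\end{proof}

\section{Global controllability and stabilization for the full system}\label{Sec5}

\subsection{Approximate controllability with parameters}

\begin{proposition}\label{approx}
Let $B$ be a closed ball of a finite-dimensional real space, let $A_0,A_1:B\to X$ be affine maps, and let $\varepsilon>0$. There are a time $t_*<\varepsilon$ and continuous maps $U_0,U_1:B\to X$ such that, for all $v\in B$,
\[
\|U_j(v)-A_j(v)\|<\varepsilon\quad(j=0,1),\qquad U_0(v)\leadsto U_1(v)\ \text{ in time }t_* .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{runge} to the finitely many coefficients of $(A_0,A_1)$. This gives an affine map $v\mapsto c(v)$ such that $\|P_j(c(v))-A_j(v)\|<\varepsilon/2$ on $B$. Let $\mathcal C=c(B)$. By compactness there is $\delta\in(0,\varepsilon/4)$ such that $\|S_\delta P-P\|<\varepsilon/2$ for $P=P_1(c)$ and $P=\check P_0(c)$, $c\in\mathcal C$.

Let $\mathcal O$ be the set of pairs $(V,c)\in X\times\mathcal C$ such that $S_\delta V$ exists and $\|S_\delta V-P_1(c)\|<\varepsilon/2$. It contains every pair $(P_1(c),c)$. By Proposition \ref{wp}(ii),
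\begin{equation}\label{open}
(V,c)\in\mathcal O,\quad V^n\rightharpoonup V,\quad c^n\to c\quad\Longrightarrow\quad(V^n,c^n)\in\mathcal O\ \text{ for large }n .
\end{equation}
We use this twice. Put $\tau=\pi/\Omega$.

First, for all large $K$,
\begin{equation}\label{first}
(Z_c(\tau)+g,c)\in\mathcal O\qquad\text{whenever }c\in\mathcal C,\ \|g\|\le C_1\sqrt L/K .
\end{equation}
Otherwise we could take counterexamples with $K\to\infty$ and $c$ convergent, and \eqref{weakK} would contradict \eqref{open}. Fix such a $K$, large enough for Proposition \ref{periodic} and for $\tau<\varepsilon/2$.

Second, for all large $\omega$, we have $(Y_c(\tau),c)\in\mathcal O$ for every $c\in\mathcal C$. Indeed, $Y_c(\tau)=Z_c(\tau)+g+W(\tau)$ with $\|g\|\le C_1\sqrt L/K$. Along a sequence of counterexamples with $\omega\to\infty$, we may assume that $c$ converges and that $g$ converges weakly. Since $W(\tau)\rightharpoonup0$, this contradicts \eqref{first} and \eqref{open}.

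In the same way, taking $K$ and then $\omega$ large enough, we also have $\|S_\delta\check Y_c(0)-\check P_0(c)\|<\varepsilon/2$ on $\mathcal C$. With $c=c(v)$, define
\[
U_1(v)=S_\delta Y_c(\tau),\qquad \check U_0(v)=S_\delta\check Y_c(0).
\]
These maps are continuous and satisfy the required bounds. By \eqref{reverse},
\[
U_0(v)\leadsto Y_c(0)\leadsto Y_c(\tau)\leadsto U_1(v),
\]
in total time $t_*=2\delta+\tau<\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
We first join $Y_0$ to $Y_T$ in an arbitrarily short time. Let $\delta>0$ be small, and apply Lemma \ref{codim} to $Y_0$ and to $\check Y_T$. This gives the states $V^0=S_\delta Y_0$ and $V^1=S_\delta\check Y_T$, spaces $F^0,F^1$, maps $\pi^0,\pi^1$ and a common radius $r$.

Let $B$ be the closed ball of radius $r/2$ centered at the origin of $F^0\times F^1$. Apply Proposition \ref{approx} with
\[
A_0(v)=V^0+v^0,\qquad \check A_1(v)=V^1+v^1,\qquad v=(v^0,v^1)\in B .
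\]
For small $\varepsilon$ the map
\[
\Theta(v)=\big(\pi^0(U_0(v)),\ \pi^1(\check U_1(v))\big)
\]
is defined and continuous on $B$. By Lemma \ref{codim}(i) and the compactness of $B$, we have $\|v-\Theta(v)\|\le r/2$ on $B$ if $\varepsilon$ is small enough. By Brouwer's theorem, $v\mapsto v-\Theta(v)$ has a fixed point, so $\Theta(v)=0$ for some $v\in B$.

For this $v$, Lemma \ref{codim}(ii) gives $Y_0\leadsto U_0(v)$ and $\check Y_T\leadsto\check U_1(v)$. By \eqref{reverse},
\[
Y_0\leadsto U_0(v)\leadsto U_1(v)\leadsto Y_T
\]
in a time less than $2\delta+\varepsilon$, which is as small as we wish.

To arrive exactly at time $T$, join $Y_0$ to $0$ and $0$ to $Y_T$, each in time less than $T/2$, and stay at rest in between.\qed

\subsection{Proof of Theorem \ref{main2}}
Near the origin we use a Lyapunov function of the kind employed in \cite{BCCS,CCGM}. Let
\[
\mathcal V(Y)=\frac12\|Y\|^2-\varepsilon\int_0^Lx\eta u\,dx,\qquad 0<\varepsilon L\le\min\Big(\frac12,\frac{2\alpha}{1+\alpha^2}\Big).
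\]
Then $\frac14\|Y\|^2\le\mathcal V(Y)\le\|Y\|^2$. For $h=0$, the identities \eqref{id1}, \eqref{id2} and the bound \eqref{QL1} give
\[
\frac d{dt}\mathcal V(Y)\le-c\|Y\|_{H^2}^2+C\|Y\|\,\|Y\|^2_{H^2},\qquad c>0 .
\]
Hence there are $\mu_0,\rho>0$ such that, for $h=0$, the open set $\mathcal U=\{\mathcal V<\rho\}$ is positively invariant. The solutions that start in it are global and satisfy $\|Y(t)\|\le2e^{-\mu_0t}\|Y_0\|$. We set $\mathcal K=0$ on $\mathcal U$.

Let $n\ge1$ be an integer and $\delta=\min(T_n,T/2)$. By Proposition \ref{wp}(ii), the image of the ball $\{\|Y_0\|\le n\}$ under $S_\delta$ is compact. By Theorem \ref{main1}, each point of this image is driven to $0$ in time $T-\delta$ by some control. By continuous dependence, the same control drives an open neighborhood of that point into $\mathcal U$, along solutions that are uniformly bounded in $X$. Finitely many of these neighborhoods cover the image.

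For $Y_0\notin\mathcal U$ with $n-1<\|Y_0\|\le n$, let $\mathcal K(Y_0)$ be zero on $(0,\delta)$, followed by the control of the first neighborhood that contains $S_\delta Y_0$. The solution is then bounded on $[0,T]$ in terms of $n$, and $Y(T)\in\mathcal U$. From then on $h=0$ and the solution decays exponentially. Since $\|Y_0\|^2\ge\rho$ outside $\mathcal U$, the stated estimate follows.\qed

\section{Further comments and open problems}\label{Sec6}

\noindent$\bullet$ \textit{\textbf{Damping at both ends}}
\smallskip

In \cite{CGP} the condition at the left end is $u_{xx}(0,t)+\alpha_1\eta_{xx}(0,t)=0$. Our trajectories have $\eta_{xx}(0,\cdot)\in L^2(0,T)$. So, for every $\alpha_1>0$, any two states can be joined in any time if a second $L^2$ control is placed in that condition: take it equal to $\alpha_1\eta_{xx}(0,\cdot)$. With one control we used $\alpha_1=0$ in an essential way. It makes $W$ a standing wave, and it lets the corrector $Z^b$ satisfy \eqref{nine}.

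\begin{question}
Does Theorem \ref{main1} hold with a single control when $\alpha_1>0$?
\end{question}

\noindent$\bullet$ \textit{\textbf{Cost of the control and regularity of the feedback}}
\smallskip

The proof uses compactness and gives no explicit bound on $h$. The controls oscillate much faster than the long waves that the model was derived to describe, and the feedback $\mathcal K$ is discontinuous.

\begin{question}
How does the least norm of a control grow as $T\to0$ or $\|Y_0\|\to\infty$? Can the system be globally stabilized by a feedback that is continuous in the state?
\end{question}

\end{document}
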